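# The Price of Removing Radius Guessing in Fully-Dynamic $k$-center with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fully-dynamic $k$-center, with or without outliers, can avoid radius guessing and still keep the optimal static approximation ratio 2. We show that it can, but only at a superpolynomial cost in $k$ and $\log n$. For $n$ points, $\log n\le k\le n^{o(1)}$ and at most $\mathrm{poly}(k)$ outliers, the time per operation needed for ratio 2 is $2^{\Theta(\sqrt{\log n\log k})}$. The upper bound comes from a branching form of layered sampling. The lower bound is unconditional and holds against an oblivious adversary on metrics of aspect ratio at most 3. For algorithms whose updates only compare distances, it extends to every ratio below 3. The same construction shows that ratio $2+\eta$ requires nearly $k/\eta$ time, so the known $\tilde O(k/\eta)$ algorithms are nearly optimal in both parameters.

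## 1. Introduction

The $k$-center problem asks for $k$ centers that minimize the largest distance from a point to its nearest center. In the $(k,z)$-center problem, $z$ points may be discarded as outliers. Both problems have polynomial-time 2-approximations (Gonzalez, 1985; Chakrabarty et al., 2020), and a smaller ratio is NP-hard to achieve.

In the fully-dynamic setting, points are inserted and deleted over time. The algorithms that come closest to ratio 2 maintain one solution for every radius in a geometric grid. For ratio $2+\eta$ and aspect ratio $\Delta$, the grid has $O(\eta^{-1}\log\Delta)$ radii. Chan et al. (2018) spend $O(k^2)$ time per radius and update, and Bateni et al. (2023) reduce this to $\tilde O(k)$. Moretti et al. (2026) obtain a similar bound deterministically when deletion times are known. With $(1+\epsilon)z$ outliers discarded, radius guessing gives ratios $14+\epsilon$ (Chan et al., 2022) and $4+\epsilon$ (Biabani et al., 2024).

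Layered sampling needs no grid (Mettu & Plaxton, 2004; Bhattacharya et al., 2023). Each layer removes the points nearest to a random sample, which requires only comparisons of distances. Huang et al. (2026) use it for $(k,z)$-center and obtain $\tilde O(k^2/\epsilon^4)$ update and query time, with a larger constant ratio. They observe that binary search over radii, the usual static remedy, does not seem to carry over to updates, and they ask for better ratios.

Their observation concerns the range $\log\Delta$ of the grid. We ask about its resolution $1/\eta$: *can a dynamic algorithm drop the grid and lose nothing, as Gonzalez's static algorithm does?*

Known lower bounds against an oblivious adversary do not address this question. They are $\Omega(k)$ without outliers (Bateni et al., 2023), $\Omega(z)$ with exactly $z$ outliers (Chan et al., 2024), and $\Omega(k^2/z)$ with $O(z)$ outliers for large $z$ (Huang et al., 2026). None of them distinguishes one constant ratio from another. The ratio-dependent bounds of Bateni et al. require an adversary that chooses the metric adaptively.

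### 1.1. Our Contributions

Let $n$ bound the number of points present at any time, and let $\Phi=2^{\sqrt{2\log n\log(k+1)}}$. Our first result attains ratio exactly 2.

**Theorem 1.1.** *There is a randomized comparison-based algorithm for fully-dynamic $(k,z)$-center that answers each query in $O(k)$ time, and with probability at least $1-1/n$ returns a 2-approximation with $z$ outliers discarded. Its amortized update time is $\mathrm{poly}(k,z,\log n)\cdot\Phi$. If $(1+\epsilon)z$ outliers may be discarded, where $0<\epsilon<1$, the expected amortized update time is*
$$O(1)+\mathrm{poly}(k,1/\epsilon,\log n)\cdot\Phi/(z+1).$$

Our main result is that a factor of this form is necessary.

**Theorem 1.2.** *Let $z=0$ and $\log n\le k\le n^{1/9}$. Any algorithm that answers each query with a 2-approximation with probability at least $1/2$ has update or query time $2^{\Omega(\sqrt{\log n\log k})}$. The same holds for comparison-based algorithms with any ratio $c<3$. If $\log k$ is both $\omega(\log\log n)$ and $o(\log n)$, the exponent is at least $(1-o(1))\sqrt{\log n\log k}$.*

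**Theorem 1.3.** *Let $z=0$, $0<\eta\le1/4$, $k\ge26\log(1/\eta)$ and $n\ge(k/\eta)^{4\log(1/\eta)}$. Any algorithm that answers each query with a $(2+\eta)$-approximation with probability at least $1/2$ has update or query time*
$$\Omega\!\left(\frac{k}{\eta\log^2(1/\eta)}\right).$$

Both lower bounds hold with $\Delta\le3$ and with deletion times known in advance. If up to $z'$ outliers may be discarded, they hold with $n$ replaced by $\lfloor n/(z'+1)\rfloor$ and the time divided by $z'+1$.

*Table 1. Update times in general metrics. The lower bounds assume comparably fast queries.*

| Ratio | Outliers discarded | Update time | Ref |
|---|---|---|---|
| $2+\eta$ | $0$ | $\tilde O(k\eta^{-1}\log\Delta)$ | Bateni et al. (2023) |
| $4+\epsilon$ | $(1+\epsilon)z$ | $\tilde O(k^6\log\Delta)/\epsilon^{O(1)}$ | Biabani et al. (2024) |
| $O(1)$ | $(1+\epsilon)z$ | $\tilde O(k^2/\epsilon^4)$ | Huang et al. (2026) |
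| $2$ | $z$ | $\mathrm{poly}(k,z,\log n)\,\Phi$ | Theorem 1.1 |
| any | $0$ | $\Omega(k)$ | Bateni et al. (2023) |
| $2$ | $0$ | $2^{\Omega(\sqrt{\log n\log k})}$ | Theorem 1.2 |
| $2+\eta$ | $0$ | $\Omega(k\eta^{-1}/\log^2\eta^{-1})$ | Theorem 1.3 |

The results have three consequences.

- The complexity of ratio 2 is determined up to a constant factor in the exponent. To our knowledge, neither a subpolynomial upper bound nor a separation from ratio $2+\eta$ was known.
- No dynamic form of binary search can replace the factor $1/\eta$ by $\mathrm{polylog}(1/\eta)$.
- Some approximation loss is inherent in layered sampling. With comparison-based updates and $\mathrm{poly}(k,\log n)$ time per operation, no query procedure achieves a ratio below 3.

## 2. Preliminaries

Logarithms are base 2, and $\tilde O$ hides polylogarithmic factors in $n$. Distances $\delta(p,q)$ come from a constant-time oracle, and we call an oracle call an *evaluation*. Let $\delta(p,C)=\min_{c\in C}\delta(p,c)$ and $\delta(A,C)=\max_{p\in A}\delta(p,C)$, with $\delta(p,\emptyset)=\infty$ and $\delta(\emptyset,C)=0$.

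**Definition 2.1.** The optimal radius $L^*$ of an instance $(P,k,z)$ is the minimum of $\delta(P\setminus Z,C)$ over $C,Z\subseteq P$ with $|C|\le k$ and $|Z|\le z$. The instance is *$D$-clusterable* if all but at most $z$ points can be partitioned into at most $k$ clusters of diameter at most $D$.

Every instance is $2L^*$-clusterable.

**The Fully-Dynamic $(k,z)$-center Problem.** The metric and the operations are fixed in advance, and the point set is initially empty. Let $P_t$ be the set of *active* points after $t$ updates, with $|P_t|\le n$. A reinserted point counts as a new point. A query must return at most $k$ active centers. Update time is amortized and query time is per query, both in expectation. Our lower bounds count only evaluations and allow evaluations involving deleted points.

An algorithm is *comparison-based* if its updates use distances only by comparing them and its queries do not modify the data structure. Queries may use numerical values freely. The algorithm of Huang et al. (2026) has this form.

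**Roadmap.** Section 3 presents the algorithm and Section 4 the hard instances. Appendices A and B contain the proofs.

## 3. A 2-Approximation Algorithm for Fully-Dynamic $(k,z)$-center Problem

Layered sampling loses accuracy because it clusters the representatives of its layers a second time. We instead let each layer extend the centers chosen by earlier layers. The right number of centers to take from a layer depends on the unknown optimal radius. It has only $k+1$ possible values, however, and we keep all of them.

### 3.1. The Static Algorithm

A *state* is a triple $(C,F,\rho)$. Here $C$ is a list of centers, $F$ is a set of postponed points, and all other points are within distance $\rho$ of $C$. Algorithm 1 produces the children of a state. Its rule of sampling among the farthest points is due to Ding et al. (2019).

---

**Algorithm 1** Expand$(C,\mathcal U,\rho,m)$

1. Let $F$ be the $\min\{m,|\mathcal U|\}$ points of $\mathcal U$ farthest from $C$.
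2. Create the child $(C,F,\max\{\rho,\delta(\mathcal U\setminus F,C)\})$.
3. If $|C|=k$ or $F=\mathcal U$, stop.
4. Append a uniformly random point of $F$ to $C$ and go to step 1.

---

The last postponed set is small, but it need not contain the optimal centers. The next lemma handles this. It uses the filtering of Chakrabarty et al. (2020) and Harris et al. (2019) within the round-or-cut approach of Chakrabarty & Negahbani (2019).

**Lemma 3.1.** *Given $(F,k',z)$ and a threshold $r$, a deterministic polynomial-time procedure that only compares distances with $r$ either fails or returns at most $k'$ points of $F$ whose radius-$r$ balls miss at most $z$ points of $F$. It does not fail if $(F,k',z)$ is $r$-clusterable.*

### 3.2. The Dynamic Algorithm

Layers are rebuilt periodically, in the manner of Bentley & Saxe (1980). Set
$$K=k+1,\quad h=\left\lceil\sqrt{2\log n/\log K}\right\rceil,\quad T_i=K^{(h-i)(h-i+1)/2},\quad m_i=2k(T_i+z)$$
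for $0\le i\le h$. Then $T_0\ge n$, $T_h=1$ and $T_{i-1}/T_i=K^{h-i+1}$.

---

**Algorithm 2** Branching-Sampling, run at each time $t\ge0$

1. If $T_0$ divides $t$, let layer 0 be the single state $(\emptyset,P_t,0)$.
2. For $i=1,\dots,h$, if $T_i$ divides $t$, rebuild layer $i$ as follows. For each state $(C,F,\rho)$ of layer $i-1$ with $C\subseteq P_t$, call Expand$(C,\mathcal U,\rho,m_i)$. Here $\mathcal U$ consists of the active points that lie in $F$ or were inserted since layer $i-1$ was last built. The resulting children form layer $i$.
3. For each state $(C,F,\rho)$ of layer $h$, and each $r$ that is zero or a distance within $F\cup C$, apply Lemma 3.1 to $\{p\in F:\delta(p,C)>r\}$ with $k'=k-|C|$. If it returns $C'$, record $C\cup C'$ with value $\max\{\rho,r\}$.
4. Store a recorded solution of smallest value, if there is one.

---

**Lemma 3.2.** *A solution recorded with value $R$ leaves at most $z$ points of $P_t$ farther than $R$ from its centers. If $(P_t,k,z)$ is $D$-clusterable, then with probability at least $1/2$ some solution is recorded with value at most $D$. The amortized update time is $\mathrm{poly}(k,z,\log n)\,\Phi$.*

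Theorem 1.1 follows by repetition and subsampling. Without branching, the two-stage argument of Malkomes et al. (2015) gives a counterpart to the comparison-based lower bound.

**Proposition 3.3.** *For $z=0$, a comparison-based algorithm achieves ratio 4 with probability at least $1/2$ and has $O(k^2\log^2n)$ update and query time.*

## 4. Lower Bounds on the Update Time

Theorems 1.2 and 1.3 follow from one statement.

**Theorem 4.1.** *Let $b\ge2$, $d\ge1$, $w\ge1$ and $k\ge13wbd$ be integers. Put $N=b^d$ and $B=kwN$, and let $n\ge16B^{d+2}$ and $z=0$. Suppose an algorithm has ratio $2+1/(2N)$, or is comparison-based and has ratio $c<3$, with success probability at least $1/2$ per query. Then it has update time $\Omega(wN/d)$ or query time $\Omega(wn/B^{d+1})$.*

The idea is that a point with a short lifetime is an unsafe center for a much larger set of older points, because there is no time to check that it covers them. We use this to force the centers one after another along a path in a tree. Each of $N$ nearby radii forces a different path, so new points must be checked against $N$ different sets of centers.

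### 4.1. The Partitions

A *gadget* consists of $w$ complete $b$-ary trees of depth $d$ that share only their root. The leaves of each tree are numbered $1,\dots,N$ from left to right. The *color* of a non-root node consists of its tree, its depth, and its rank among the $b$ children of its parent in that tree.

At *scale* $j\in[N]$, a node is *current* if its subtree contains a leaf numbered $j$. Otherwise it is *past* or *future*, according to whether its leaves have smaller or larger numbers. The nodes of a gadget are partitioned at scale $j$ as follows.

- The root is the *leader* of a part that also contains all past nodes.
- Each current non-root node $u$ is the leader of a part. If $u$ is not a leaf, this part also contains the future nodes that have the color of the current child of $u$.
- Each color that no current node has gives a part without a leader. It contains the future nodes of that color and may be empty.

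A color at depth 1 belongs to just one node, so every node is assigned. There are $wbd+1$ parts. We take eight disjoint gadgets and add empty parts until there are exactly $k-1$ parts. This is possible since $8(wbd+1)+1\le13wbd$.

**Lemma 4.2.** *Let $u$ be current at scale $j$. Let $u'\ne u$ have depth at most that of $u$ and share a part with $u$ at some scale $i\le j$. Then, at scale $j$, the node $u'$ is a non-leader in a part whose leader has smaller depth than $u$.*

### 4.2. The Update Sequence

Let $M$ be the largest multiple of $B^{d+2}$ that is at most $n/16$. A *batch* of level $\ell\in\{0,\dots,d+1\}$ has $M/B^\ell$ new points for each gadget.

For $\ell\le d$, these points are divided evenly among the nodes of depth $\ell$, and each point belongs to the part of its node. Points of level $d+1$ are *clients*. Each client $q$ has independent uniform values $\sigma(q,j)\in[w]$ for $j\in[N]$. At scale $j$, it belongs to the part led by leaf $j$ of tree $\sigma(q,j)$ in its gadget.

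A *phase* of level $\ell\le d$ inserts a batch of level $\ell$, runs $B$ phases of level $\ell+1$, and deletes the batch. A phase of level $d+1$ inserts a batch of clients, runs one *round* for each scale, and deletes the batch. A round inserts one new *hub* into each of the $k-1$ parts of its scale, makes a query, and deletes the hubs. Hubs have level $d+2$.

The whole sequence is one phase of level 0. It has $O(dM)$ updates and $NB^{d+1}$ queries, and at most $16M\le n$ points are active at once. During a round, each node has at least $B$ active points and each gadget has at least $B$ active clients.

### 4.3. The Metric

Fix radii $2<r_1<\dots<r_N<r_{N+1}=3$. The *base metric* $\delta$ is defined on distinct points as follows.

- Two clients of the same gadget are at distance $r_1$.
- Any other two non-hub points are at distance $r_i$, where $i$ is the first scale at which they share a part. If there is no such scale, the distance is 3.
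- A hub of scale $j$ is at distance 2 from points that are never active together with it. Among the remaining points, it is at distance $r_j/2$ from those in its part and at distance 3 from the others.

To obtain the *perturbed instance*, choose a round and a gadget uniformly at random, and stop the sequence at the query of that round. Let $j$ be its scale. In the chosen gadget, independently select a uniformly random active point from each current node, and a uniformly random active client. These points are the *victims*, and $v_0$ is the victim in the root.

A point is *young* for a victim of level $\ell\le d$ if it is inserted during the phase of level $\ell+1$ that contains the chosen round. In particular, all active points of level greater than $\ell$ are young for it. The metric $\delta'$ is obtained from $\delta$ by three changes.

- **(P1)** The victim $v_0$ is at distance $r_j/2$ from every other victim. Any other two victims are at distance 2.
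- **(P2)** If a non-victim $p$ is young for a victim $v$, then $\delta'(v,p)$ is 3 if $p$ is active and 2 otherwise.
- **(P3)** The client victim is at distance 3 from the active points of its part that are neither clients nor victims. These include the hub.

**Lemma 4.3.** *Both $\delta$ and $\delta'$ are metrics of aspect ratio at most 3. At the chosen query, $L^*\le r_j/2$ under $\delta'$.*

Given at most $k$ centers, call a gadget *rich* if all $k-1$ parts contain a center and some part of this gadget contains two. At most one gadget is rich.

**Lemma 4.4.** *Let $C$ be a set of at most $k$ active points at the chosen query. If $C$ contains no victim and the chosen gadget is not rich, then $C$ has radius at least $r_{j+1}$ under $\delta'$.*

Appendix B shows that a fast algorithm is unlikely to notice the perturbation, so its ratio is at least $2r_{j+1}/r_j$.

## 5. Conclusions and Discussions

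**Conclusions.** In the static setting, ratio 2 is as easy to achieve as ratio $2+\eta$. In the fully-dynamic setting it is much harder, even at constant aspect ratio. On our instances, keeping a separate solution for each radius in the grid is nearly optimal.

**Discussion of Limitations.** The constant in the exponent is located only between 1 and $\sqrt2$. For $z=0$, the best comparison-based ratio in $\mathrm{poly}(k,\log n)$ time is located only between 3 and 4. The lower bounds say nothing for constant $k$ and weaken as more outliers are discarded. The algorithm assumes an oblivious adversary, and its polynomial factors are large.

## Technical Appendices

## A. Analysis of the 2-Approximation Algorithm

### A.1. Proof of Lemma 3.1

Let $m=|F|$. If $m\le z$, return the empty set. Otherwise put $\theta=1/(m+2)$ and maintain a vector $y\in[0,1]^F$, initially zero. Write $y(A)=\sum_{p\in A}y_p$.

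An iteration starts with $I=\emptyset$ and all points unmarked, and scans $F$ in non-increasing order of $y$. Each unmarked point $p$ joins $I$ and marks the unmarked points within distance $r$, itself included. Let $a_p$ be their number. The iteration then takes the first applicable step.

1. If $y(F)<m-z-\theta$, add $\theta/m$ to every coordinate and clip to $[0,1]$.
2. If $y(I)>k'+\theta$, subtract $\theta/m$ from the coordinates in $I$ and clip to $[0,1]$.
3. Return the $\min\{k',|I|\}$ points of $I$ with the largest $a_p$.

Let $W$ be the sum of $a_p$ over the returned points. By the scanning order and the failure of the first two tests,
$$m-z-\theta\le y(F)\le\sum_{p\in I}y_pa_p\le W+\theta m.$$
Since $W$ is an integer and $\theta(m+1)<1$, we get $W\ge m-z$.

Now suppose the instance is $r$-clusterable, and let $y^*$ be the indicator of the clustered points. Then $y^*(F)\ge m-z$. Also $y^*(I)\le k'$, because points of $I$ are pairwise farther than $r$ apart.

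Steps 1 and 2 are therefore perceptron steps. Each adds $(\theta/m)e$ for a vector $e$ with $\|e\|^2\le m$ and $\langle e,y^*-y\rangle>\theta$. This decreases $\|y-y^*\|^2$ by at least $\theta^2/m$, and clipping cannot increase it. Its initial value is at most $m$, so there are at most $m^2/\theta^2$ such steps. The procedure reports failure if this number is exceeded. $\square$

### A.2. Proof of Lemma 3.2

**Recorded values.** By induction on the layer, a state $(C,F,\rho)$ built at time $s$ satisfies $C,F\subseteq P_s$ and $\delta(P_s\setminus F,C)\le\rho$. Layer $h$ is built at time $t$, so the first claim follows from Lemma 3.1.

**Approximation.** Fix clusters witnessing that $P_t$ is $D$-clusterable, and call their points *good*. Since $T_i$ divides $T_{i-1}$, each layer present at time $t$ was built from the present version of the previous layer. We walk down from layer 0, maintaining that $\rho\le D$ and that the centers are good and pairwise farther than $D$ apart.

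Suppose the walk is at a state of layer $i-1$. Its centers are still active at time $t$, so it was expanded when layer $i$ was built. Follow this call to Expand until it first creates a child of radius at most $D$, and move to that child.

In any earlier iteration, $\delta(\mathcal U\setminus F,C)>D$. Hence $|F|=m_i$, and every point of $F$ is farther than $D$ from $C$. A point of $F$ that is not good is an outlier or has been deleted since layer $i$ was built. There are at most $T_i+z=m_i/(2k)$ such points.

In particular, $F$ contains a good point. This implies $|C|<k$, since $k+1$ good points cannot be pairwise farther than $D$ apart. So Expand samples another center. Conditioned on all earlier choices, that center is good with probability at least $1-1/(2k)$.

The walk samples at most $k$ centers in total, so it reaches layer $h$ with probability at least $1/2$. The centers of the final state lie in $|C|$ distinct clusters and cover those clusters within distance $D$. Thus $\{p\in F:\delta(p,C)>D\}$ is $D$-clusterable with $k-|C|$ clusters and $z$ outliers.

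Let $r$ be the largest candidate in step 3 with $r\le D$. A distance within $F\cup C$ is at most $r$ exactly when it is at most $D$. Lemma 3.1 therefore succeeds, and the recorded value is at most $D$.

**Update time.** Layer $i$ has at most $K^i$ states. When it is rebuilt, $|\mathcal U|\le m_{i-1}+T_{i-1}$. With linear-time selection, each call to Expand takes $O(k^2(T_{i-1}+z))$ time. The amortized cost of layer $i$ is
$$O\!\left(K^{i-1}k^2(T_{i-1}+z)/T_i\right)=O\!\left(k^2(z+1)K^h\right).$$
Step 3 takes $\mathrm{poly}(k,z)$ time per state, since $m_h=2k(z+1)$. Finally, $K^h\le K\Phi$. $\square$

### A.3. Proof of Theorem 1.1

Run $\lceil\log(2n)\rceil$ independent copies of Algorithm 2 and keep the solution of smallest value. Lemma 3.2 with $D=2L^*$ gives the first claim, with failure probability at most $1/(2n)$.

For the second claim, we subsample as in Charikar et al. (2003). Let $\lambda$ be a large constant. If $z\le\lambda k\log n/\epsilon^2$, the first algorithm already meets the bound. Otherwise keep each inserted point independently with probability $\pi=\lambda k\log n/(\epsilon^2z)$. Run the first algorithm on the sample with outlier budget $\hat z=\lfloor(1+\epsilon/2)\pi z\rfloor$. This gives the stated time.

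Fix $t$. By Chernoff bounds, each of the following events fails with probability $e^{-\Omega(\epsilon^2\pi z)}=n^{-\Omega(\lambda k)}$.

- At most $\hat z$ outliers of a fixed optimal solution are sampled.
- For a fixed $C\subseteq P_t$ with $|C|\le k$ that leaves more than $(1+\epsilon)z$ points farther than $2L^*$, more than $\hat z$ of these points are sampled.

There are at most $(n+1)^k$ sets $C$, so all these events hold with probability at least $1-1/(2n)$. The first makes the sample $2L^*$-clusterable. With probability at least $1-1/(2n)$, the output then leaves at most $\hat z$ sampled points farther than $2L^*$. By the second, it leaves at most $(1+\epsilon)z$ points of $P_t$ that far. $\square$

### A.4. Proof of Proposition 3.3

Use $h=\lceil\log n\rceil$, $T_i=2^{h-i}$ and $m_i=2khT_i$, and keep one state per layer. To rebuild layer $i$, form $\mathcal U$ from the previous layer as before, whether or not its centers are active. Call Expand with $C=\emptyset$ and keep only the last child $(C_i,F_i,\rho_i)$. A query runs Gonzalez's algorithm on the active points of $S=F_h\cup\bigcup_iC_i$. Each layer has amortized cost $O(k^2h)$, and a query costs $O(k^2h)$.

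Each of the at most $kh$ sampled centers has been deleted with probability at most $1/(2kh)$. So all are active with probability at least $1/2$, and we assume this.

Then $\delta(\mathcal U\setminus F_i,C_i)\le2L^*$ in every layer. Otherwise $|C_i|=k$, and each center was farther than $2L^*$ from its predecessors, since the $m_i$-th largest distance to $C$ only decreases. Together with an active point of $F_i$, these centers would be $k+1$ points of $P_t$ pairwise farther than $2L^*$ apart.

Hence $\delta(P_t,S)\le2L^*$. By the same packing bound, Gonzalez's algorithm covers $S$ within distance $2L^*$. $\square$

## B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 4.2

At scale $i$, the node $u$ is current or future. It cannot be current, since a leader shares its part only with deeper nodes. So $u$ is future at scale $i$, and in particular it is not the root. There are two cases.

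*The node $u'$ has the color of $u$.* Then $u'$ is not current at scale $j$. If it is past, it lies in the part of the root. If it is future, it lies in the part of the parent of $u$.

*The node $u'$ leads the part of $u$ at scale $i$.* Then the current child of $u'$ at scale $i$ has the color of $u$ and differs from $u$. Siblings have distinct colors, so $u'$ is not the parent of $u$. It has the same tree and depth as that parent, so it is not current at scale $j$. As it was current at scale $i\le j$, it is now past and lies in the part of the root. $\square$

### B.2. Proof of Lemma 4.3

All distances lie in $(1,3]$. Call a pair *short* if its distance is below 2. The triangle inequality needs checking only for two short pairs $\{p,x\}$ and $\{x,p'\}$. We treat $\delta'$; the proof for $\delta$ is the same without victims.

*Case 1: $x$ is a hub of scale $i$.* Then $p$ and $p'$ share a part at scale $i$, so $\delta(p,p')\le r_i$. It remains to exclude that this distance was raised to 3.

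- Suppose (P2) raised it, with $p$ the victim. The hub $x$ was active together with the young point $p'$, so $x$ is also young for $p$. Then $\{p,x\}$ is not short.
- Suppose (P3) raised it, with $p$ the client victim. Then $p'$ lies in a leaf numbered $j$, and the two points share a part only at scale $j$. The client is active in only one round of that scale, so $x$ is its present hub. By (P3), $\{p,x\}$ is not short.

*Case 2: $x$ is not a hub.* We show that $\delta'(p,p')=2$.

- If both points are hubs, they belong to different rounds.
- If neither is a hub, then $x=v_0$ and (P1) applies.
- Otherwise let $p$ be the hub. Then $x$ and $p'$ are victims, and one of them is $v_0$. No active hub forms a short pair with a victim, so $p$ has been deleted. If $p'=v_0$, then $p$ was active together with $x$ and is young for $v_0$, so (P2) applies. If $x=v_0$, then $p$ is not young for $v_0$, so it was never active together with $p'$ and their distance remains 2.

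Finally, the $k-1$ active hubs cover all non-victims within distance $r_j/2$, and $v_0$ covers the victims within the same distance. $\square$

### B.3. Proof of Lemma 4.4

If some part contains no center, its hub is at distance 3 from $C$. So assume that every part contains a center. Each part of the chosen gadget then contains exactly one. Call a current node of this gadget *skipped* if the center of its part is not a point of that node.

*Some node is skipped.* Take a skipped node $u$ of minimum depth $\ell$, with victim $v$. Centers of level greater than $\ell$ are at distance 3 from $v$ by (P2). Distances from $v$ to the other centers are unchanged.

Suppose one of those centers is within distance $r_j$ of $v$, and let $u'$ be its node. Then $u'\ne u$, its depth is at most $\ell$, and it shared a part with $u$ at a scale at most $j$. By Lemma 4.2, a node of depth less than $\ell$ is skipped, a contradiction. Hence $\delta'(v,C)\ge r_{j+1}$.

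*No node is skipped.* Consider the client victim. By (P3), an active non-victim within distance $r_j$ of it is a client of the same gadget or a point of a past leaf. Such a point lies in a part led by a current leaf or by the root, but not in the leader itself. It is therefore not a center, and the client victim is at distance at least $r_{j+1}$ from $C$. $\square$

### B.4. Proof of Theorem 4.1

**The base run.** For ratio $2+1/(2N)$, take $r_i=2(3/2)^{i/(N+1)}$. Since $N\ge2$, every $j$ satisfies
$$\frac{2r_{j+1}}{r_j}\ge2+\frac{2\ln(3/2)}{N+1}>2+\frac1{2N}.$$
The *base run* is the execution of the algorithm on the whole sequence under $\delta$.

For a comparison-based algorithm, note that the order
$$r_1/2<\dots<r_N/2<2<r_1<\dots<r_{N+1}$$
is the same for every choice of radii. So the data structure evolves identically for every choice. For each $j$, fix radii with $r_j$ so close to 2 and $r_{j+1}$ so close to 3 that $2r_{j+1}/r_j>c$. In the base run, answer each query of scale $j$ under these radii. Use the same radii for the perturbed instance when scale $j$ is chosen.

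In both cases, the base run is independent of the chosen round, gadget and victims. If it evaluates no changed pair, then with the same coins the algorithm gives the same answer to the chosen query on the perturbed instance.

Let $E$ be the expected number of evaluations in the base run, and suppose $E\le wNM/16$. We bound the probabilities of four events.

**(a) A pair changed by (P1) or (P2) is evaluated.** We claim that any fixed pair $\{p,p'\}$ is changed by these rules with probability at most $w/(BM)$.

First let $p$ have level $\ell\le d$ and let $p'$ have a greater level. The chosen round must lie in the phase of level $\ell+1$ that inserts $p'$, which has probability $B^{-\ell-1}$. The scale is independent of this event and makes the node of $p$ current with probability $b^{-\ell}$. Given both, $p$ is a victim with probability at most $wb^\ell B^\ell/M$. The product is $w/(BM)$.

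If both points have level $\ell$, both must be victims, in different nodes, and $\ell\le d$. This has probability at most
$$B^{-\ell}\cdot b^{-\ell}\cdot\frac{wb^\ell B^\ell}{M}\cdot\frac1B=\frac w{BM}.$$
Event (a) therefore has probability at most $Ew/(BM)\le w/(16k)\le1/16$.

**(b) A pair changed by (P3) is evaluated.** We apply, at each scale, the guessing argument behind static $\Omega(nk)$ bounds such as that of Bateni et al. (2023).

Fix a client $q$ and a scale $j$. A *probe* of $i\in[w]$ is an evaluation between $q$ and either a point of leaf $j$ of tree $i$ in its gadget, or the hub of that leaf's part in the round of scale $j$ in which $q$ is active. No other evaluation depends on $\sigma(q,j)$. A probe returns 3 unless $i=\sigma(q,j)$, in which case it *succeeds*.

Fix the coins and all other values of $\sigma$. Until a probe succeeds, the probes follow a fixed sequence. So one of the first $\lfloor w/8\rfloor$ probes succeeds with probability at most $1/8$. Let $X_{q,j}$ be the number of probes. By Markov's inequality, some probe succeeds with probability at most $1/8+8\,\mathbb E[X_{q,j}]/w$.

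An evaluation is a probe for at most one pair $(q,j)$. The client victim and the chosen scale are uniform over all $8MN$ such pairs, and event (b) requires a successful probe for that pair. Its probability is at most
$$\frac18+\frac1{8MN}\cdot\frac{8E}w\le\frac3{16}.$$

**(c) The chosen gadget is rich for the base answer.** This has probability at most $1/8$.

**(d) The base answer contains a victim.** Given the round, each active point is a victim with probability at most $1/(8B)$. So this has probability at most $k/(8B)\le1/16$.

With probability at least $9/16$, none of these events occurs. By Lemmas 4.3 and 4.4, the answer on the perturbed instance then has ratio at least $2r_{j+1}/r_j$. That instance is chosen independently of the coins, so on some fixed instance the algorithm fails with probability greater than $1/2$. This is a contradiction.

Hence $E>wNM/16$. The sequence has $O(dM)$ updates and $NB^{d+1}$ queries, and $M\ge n/32$. The theorem follows. $\square$

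### B.5. Proofs of Theorems 1.2 and 1.3

Since $wn/B^{d+1}\ge B\ge wN$, Theorem 4.1 gives update or query time $\Omega(wN/d)$.

For Theorem 1.2, take $w=1$, $d=\lfloor\sqrt{\log n/\log k}\rfloor-2$ and $b=\lfloor k/(13d)\rfloor$. The range of $k$ gives $\frac14\sqrt{\log n/\log k}\le d\le\sqrt k$. Thus $b\ge\sqrt k/14\ge2$ for large $n$. Also $B\le k^{d+1}$, so $16B^{d+2}\le k^{(d+2)^2}\le n$. The resulting bound is
$$\Omega(b^d/d)=2^{\Omega(\sqrt{\log n\log k})}.$$
If $\log k$ is both $\omega(\log\log n)$ and $o(\log n)$, then $d=(1-o(1))\sqrt{\log n/\log k}$ and $\log b=(1-o(1))\log k$. This gives the sharper exponent.

For Theorem 1.3, take $b=2$, $d=\lfloor\log(1/\eta)\rfloor-1$ and $w=\lfloor k/(26d)\rfloor$. Then $1/(4\eta)<N\le1/(2\eta)$ and $B\le(k/\eta)^2$, so $16B^{d+2}\le(k/\eta)^{2d+5}\le n$. Finally, $wN/d=\Omega(k/(\eta d^2))$. $\square$

### B.6. Lower Bounds with Outliers

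Suppose the algorithm has outlier budget $z$ and may discard up to $z'\ge z$ points. In the instances above, replace each point by $z'+1$ copies at mutual distance 1. All other distances lie in $(1,3]$, so this gives a metric with $\Delta\le3$ and preserves the order of the original distances. The perturbed instance still has $L^*\le r_j/2$.

A solution that discards at most $z'$ points keeps a copy of every original point. Mapping its centers to their originals therefore gives a solution without outliers and with no larger radius. Each original update becomes $z'+1$ updates, and each evaluation needs at most one original evaluation. Theorems 1.2 and 1.3 thus hold with $n$ replaced by $\lfloor n/(z'+1)\rfloor$ and the time divided by $z'+1$. $\square$
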